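# On Global and Quadratic Convergence of Half-Quadratic Algorithms With Recursive Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Geman–Yang (GY) and Geman–Reynolds (GR) algorithms converge globally without line search, but only linearly. This paper determines how far their weights can be improved for convex criteria. First, we consider weights that are an even, continuous function of the current argument of each term. For smooth potentials of the GR class, we characterize those that converge on all problems. None of them reduces the asymptotic relaxation time of the best-tuned GR algorithm by more than half an iteration. Second, we remove this limitation by letting each term store two numbers. The resulting scheme takes unit steps, and its terms interact only through the usual linear system. It converges globally and quadratically when the second derivative of the potential is positive with a Lipschitz logarithm, as for the hyperbolic, log-cosh and Fair functions. If the quadratic term is positive definite, a variant converges globally for every convex potential with a Lipschitz derivative, and quadratically at nondegenerate solutions. This includes Huber's function.**

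***Index Terms*—Asymptotic rate, global convergence, half-quadratic (HQ) iterations, Newton's method, quadratic convergence, reweighted least squares.**

## I. Introduction

Edge-preserving restoration and robust regression lead to the minimization of criteria of the form

$$J(\boldsymbol x)=\boldsymbol x^t\boldsymbol Q\boldsymbol x-2\boldsymbol q^t\boldsymbol x+\sum_{i=1}^{I}\phi(\delta_i),\qquad \delta_i=[\boldsymbol V^t\boldsymbol x-\boldsymbol w]_i \tag{1}$$

where $\boldsymbol x\in\mathbb R^N$, $\boldsymbol Q$ is symmetric positive semidefinite, and the potential $\phi$ is convex and $C^1$. Allain, Idier and Goussard [1] analyzed the GR and GY algorithms [2]–[4] as Newtonian iterations with a constant stepsize:

$$\boldsymbol x^{(k+1)}=\boldsymbol x^{(k)}-\theta\big(\boldsymbol B^{(k)}\big)^{-1}\nabla J(\boldsymbol x^{(k)}),\qquad \boldsymbol B^{(k)}=2\boldsymbol Q+\boldsymbol V\,\mathrm{diag}\big(c_i^{(k)}\big)\boldsymbol V^t. \tag{2}$$

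The weights are $c_i=\phi'(\delta_i)/\delta_i$ in the GR form and $c_i=1/a$ in the GY form. When $\phi'$ is $(1/\widehat a)$-Lipschitz, they proved GY convergence on the domain $\Gamma_{\rm e}=\{0<\theta<2,\ 0<a\theta<2\widehat a\}$. They left open the comparison of the two rates for $a>\widehat a$.

The appeal of (2) is that each term computes its own weight, with no line search, no evaluation of $J$, and no information about $\boldsymbol Q$ or $\boldsymbol V$. Its drawback is linear convergence [1], [5], [6]. The Newton weights $\phi''(\delta_i)$ converge quadratically near the solution, but may cycle or diverge elsewhere. The analysis of [1] shows that weights need not majorize $J$, which raises the question studied here: can termwise weights be both globally and quadratically convergent?

The answer depends on memory. We establish two results.

1. **Without memory, GR is essentially optimal.** Let $\phi$ be a $C^2$ potential of the GR class with $\phi''>0$, and let $c_i=c(\delta_i)$ with $c$ positive, even and continuous. Then (2) converges on all problems exactly when $\theta<2$ and $c(u)>\theta\phi'(u)/(2u)$ for $u\ne0$ (Proposition 1). This yields a lower bound on the rate for each individual problem, valid in particular throughout $\Gamma_{\rm e}$ (Proposition 5).

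2. **With memory, quadratic convergence is attainable.** We give an explicit termwise recursion for the weights, used with $\theta=1$. If $\log\phi''$ is Lipschitz, it converges from every initial point and coincides with Newton's method after finitely many iterations, even when $\boldsymbol Q$ is singular. If $\boldsymbol Q$ is positive definite, a variant converges whenever $\phi'$ is Lipschitz, and quadratically under a nondegeneracy condition (Propositions 3, 4 and 6).

The second result is the main one. It can be made quantitative. For the Fair and smoothed $\ell_p$ potentials, and when $2\boldsymbol Q\succeq\mu\boldsymbol V\boldsymbol V^t$ with $\mu>0$, the global linear rate is of the same order as the worst-case GY rate. The accuracy $\varepsilon$ then enters the iteration count only through $\log\log(1/\varepsilon)$ (Proposition 7 and Corollary 1).

Section II defines the algorithms and relates them to earlier work. Section III deals with global convergence and Section IV with speed. Section V concludes. Proofs are given in the Appendix.

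## II. Studied Algorithms: Weights With and Without Memory

### A. Assumptions

A problem (1) is called *admissible* if $\boldsymbol Q+\boldsymbol V\boldsymbol V^t\succ0$ and $J$ has a unique minimizer $\boldsymbol x^\star$. By convexity, the sublevel sets of $J$ are then compact. Each result uses some of the following conditions.

- **(H1)** $\phi$ is $C^2$, $\phi''>0$, and $\log\phi''$ is Lipschitz on $\mathbb R$.
- **(H2)** $\phi$ is even and $\phi(\sqrt{\cdot})$ is concave on $\mathbb R^+$ (the GR class).
- **(H3)** $\phi'$ is $L$-Lipschitz.

All three hold for the hyperbolic function $\sqrt{1+u^2}$, for $\log\cosh u$, for the Fair function $|u|-\log(1+|u|)$, and for $(1+u^2)^{p/2}$ with $1<p\le2$. Scale and regularization parameters can be absorbed into the data of (1).

Huber's function satisfies (H2) and (H3). Under (H3), wherever the second derivative does not exist, $\phi''(u)$ stands for any fixed value in $[0,L]$.

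### B. Memoryless Schemes

A *memoryless scheme* is (2) with $\theta>0$ and

$$c_i^{(k)}=c\big(\delta_i^{(k)}\big) \tag{3}$$

where $c$ is positive, even and continuous. The GR weight is $\ell(u)=\phi'(u)/u$, with $\ell(0)=\phi''(0)$. For a $C^2$ potential satisfying (H2), $\ell$ is nonincreasing in $|u|$ and $\phi''\le\ell$.

### C. Recursively Weighted Scheme

Fix $\tau>0$ and $g\in(0,\infty]$. We use the reversed Huber function [7]

$$\Psi(e)=\begin{cases}|e|,&|e|\le\tau\\ (e^2+\tau^2)/(2\tau),&|e|>\tau\end{cases} \tag{4}$$

and we measure the error of the Newton model between two points by

$$G(u,v)=\frac{4\,\Psi\big(\phi'(v)-\phi'(u)-\phi''(u)(v-u)\big)}{\phi''(u)(v-u)^2}. \tag{5}$$

We set $G=0$ if the numerator vanishes, and $G=\infty$ if only the denominator does.

Term $i$ stores a *residual* $e_i$ and a *gain* $\gamma_i$. From arbitrary $\boldsymbol x^{(0)}$, $e_i^{(0)}$ and $\gamma_i^{(0)}>0$, the *recursively weighted* (RW) scheme is

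$$c_i^{(k)}=\max\Big\{\phi''\big(\delta_i^{(k)}\big),\ \gamma_i^{(k)}\min\big(|e_i^{(k)}|,\tau\big)\Big\} \tag{6a}$$

$$\boldsymbol x^{(k+1)}=\boldsymbol x^{(k)}+\boldsymbol\xi^{(k)},\qquad \boldsymbol\xi^{(k)}=-\big(\boldsymbol B^{(k)}\big)^{-1}\nabla J(\boldsymbol x^{(k)}) \tag{6b}$$

$$e_i^{(k+1)}=\phi'\big(\delta_i^{(k)}\big)+c_i^{(k)}d_i^{(k)}-\phi'\big(\delta_i^{(k+1)}\big) \tag{6c}$$

$$\gamma_i^{(k+1)}=\max\Big\{\gamma_i^{(k)},\ \min\big(G(\delta_i^{(k)},\delta_i^{(k+1)}),\ \gamma_i^{(k)}+g\big)\Big\} \tag{6d}$$

where $\boldsymbol d^{(k)}=\boldsymbol V^t\boldsymbol\xi^{(k)}=\boldsymbol\delta^{(k+1)}-\boldsymbol\delta^{(k)}$.

The residual is the error made by term $i$ in predicting its own derivative. A term whose prediction was accurate takes the Newton weight, while a term whose prediction was poor becomes stiffer. No step is ever rejected, and the rule does not depend on $k$.

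An update (6d) is called *saturated* if $G>\gamma_i^{(k)}+g$. This never happens when $g=\infty$, a choice that we use only if $\phi''>0$.

### D. Related Approaches

The primal-dual Newton methods of [8], [9] also attach a variable to each term, and they converge superlinearly near the solution. They are robust in practice, but we know of no global convergence proof for them without a globalization step. Termwise limiting of Newton updates is likewise an old heuristic in circuit simulation [10].

Global and superlinear convergence without line search is known for damped or regularized Newton methods that compute a norm of the whole gradient or step [11]–[14]. Condition (H1) is the quasi-self-concordance assumption of [13]. The second argument in (6a) can be viewed as a termwise counterpart of gradient regularization, and (6d) resembles the adaptation used in methods that avoid function values [15].

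Superlinear convergence of reweighted least squares is known for nonconvex $\ell_p$ penalties, under exact recovery assumptions and with a global smoothing rule [16], [17]. Momentum methods such as [18] improve the linear rate without changing the order of convergence.

Our proof borrows the idea of storage functions from dissipative systems [19] and passivity-based control [20]. To our knowledge, (6) is the first termwise rule for (2) proved to be both globally and quadratically convergent for edge-preserving potentials such as the hyperbolic and Huber functions.

## III. Global Convergence Results

### A. Exact Convergence Domain of Memoryless Schemes

The GR weight is the smallest one that gives a quadratic majorant [21]. The next result is the analogue for convergence. Its sufficiency part extends the argument of [1].

*Proposition 1:* Let $\phi$ be $C^2$, with $\phi''>0$, and let (H2) hold. A memoryless scheme converges to $\boldsymbol x^\star$ for every admissible problem and every initial point if and only if

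$$\theta<2\qquad\text{and}\qquad 2c(u)>\theta\,\ell(u)\quad\forall u\ne0. \tag{7}$$

If convergence is required only when $\boldsymbol Q\succ0$, the conditions $\theta<2$ and $2c\ge\theta\ell$ remain necessary.

*Proof:* See Appendix A. ∎

Taking $c=1/a$ shows that no point outside the closure of $\Gamma_{\rm e}$ is convergent on all problems. Taking $c=\phi''$ and $\theta=1$ shows that Newton's method is convergent on all problems exactly when $2u\phi''(u)>\phi'(u)$ for $u>0$. This fails whenever $\phi'$ is bounded.

### B. An Energy for the RW Scheme

The RW scheme is not designed to decrease $J$. Its analysis rests on another quantity. By (6b) and (6c),

$$\nabla J(\boldsymbol x^{(k)})=-\boldsymbol V\boldsymbol e^{(k)}\qquad\forall k\ge1, \tag{8}$$

so the residuals split the gradient among the terms. We define the energy

$$E^{(k)}=\sum_i\Psi\big(e_i^{(k)}\big)/\gamma_i^{(k)}. \tag{9}$$

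Consider one term during one iteration. We drop the indices and mark updated quantities with a plus sign. Let $h=\phi''(\delta)$, and let $\bar h=(\phi'(\delta^+)-\phi'(\delta))/d$, with $\bar h=h$ if $d=0$. Let $S=\Psi(e)/\gamma$. Finally, let $\nu=\Psi((\bar h-h)d)/\gamma^+$ if the update is saturated, and $\nu=0$ otherwise.

*Lemma 1:* For every value of $d$,

$$S^+\le S+cd^2-ed-\tfrac14\min(h,\bar h)\,d^2+\nu \tag{10a}$$

$$S^+\le \tfrac12S+\tfrac12cd^2+\nu \tag{10b}$$

$$S^+\le |ed|+\tfrac12cd^2+\nu. \tag{10c}$$

*Proof:* See Appendix B. ∎

The quantity $cd^2-ed$ may have either sign for a given term, but the linear system forces its sum over all terms to be nonpositive. The lemma uses no information about the other terms, which explains why no coordination is needed.

*Proposition 2:* Consider an iteration $k\ge1$ of (6), and omit the index $k$ on $\boldsymbol\xi$ and on the termwise quantities. Then

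$$E^{(k+1)}\le E^{(k)}-2\boldsymbol\xi^t\boldsymbol Q\boldsymbol\xi-\frac14\sum_i\min(h_i,\bar h_i)\,d_i^2+\sum_i\nu_i. \tag{11}$$

Suppose moreover that no update is saturated, and that for all $i$ we have $\min(h_i,\bar h_i)\ge\eta\ge0$, $c_i\le R$ and $\gamma_i\le\bar\gamma$. Let $\mu>0$ satisfy $2\boldsymbol Q+\frac\eta4\boldsymbol V\boldsymbol V^t\succeq\mu\boldsymbol V\boldsymbol V^t$, and put $K=R/\mu$. Then

$$E^{(k+1)}\le\min\Big\{\frac{K+1}{K+2}\,E^{(k)},\ \frac{3\bar\gamma^2}{2\mu}\big(E^{(k)}\big)^2\Big\}. \tag{12}$$

*Proof:* See Appendix C. ∎

### C. Convergence Analysis for the RW Scheme

It remains to exclude two failures: the iterates could escape to infinity, or the gains could grow fast enough to stop the progress. We first treat smooth potentials, for which $\boldsymbol Q$ may be singular or zero.

*Proposition 3:* Let (H1) hold and let $g=\infty$. For every admissible problem, every $\tau>0$ and every initialization, the gains remain bounded and $\boldsymbol x^{(k)}\to\boldsymbol x^\star$.

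*Proof:* See Appendix D. ∎

For Huber's function, $G$ is infinite when a term enters the quadratic zone from a linear one. A finite $g$ handles this case. The energy may then increase, but the increases can be controlled.

*Proposition 4:* Let (H3) hold and let $0<g<\infty$. For every problem with $\boldsymbol Q\succ0$, every $\tau>0$ and every initialization, $\boldsymbol x^{(k)}\to\boldsymbol x^\star$.

*Proof:* See Appendix E. ∎

## IV. Convergence Speed

### A. Asymptotic Factors of Memoryless Schemes

Let $\boldsymbol H$ be the Hessian of $J$ at $\boldsymbol x^\star$, and let $\boldsymbol B$ be the matrix in (2) at that point. Following [1], we measure speed by the spectral radius $\sigma$ of $\mathrm{Id}-\theta\boldsymbol B^{-1}\boldsymbol H$. It is the root-convergence factor whenever $\sigma<1$ [22, Th. 10.1.4]. We call $1/(1-\sigma)$ the *relaxation time*.

Let $m_{\rm GR}$ be the smallest eigenvalue of $\boldsymbol B_{\rm GR}^{-1}\boldsymbol H$, and let $\sigma^\star_{\rm GR}$ be the GR factor for the best stepsize.

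*Proposition 5:* Let $\phi$ be as in Proposition 1. Consider a memoryless scheme that converges from every initial point on all problems with $\boldsymbol Q\succ0$. On each admissible problem, it satisfies $\sigma\ge1-2m_{\rm GR}$. If $\sigma<1$, then

$$\frac1{1-\sigma}\ \ge\ \frac1{1-\sigma^\star_{\rm GR}}-\frac12. \tag{13}$$

*Proof:* See Appendix F. ∎

In particular, (13) holds for the GY scheme on all of $\Gamma_{\rm e}$, including $a>\widehat a$. The GY scheme can outperform the GR scheme, as observed in [1], but never by more than half an iteration of relaxation time.

For $J(x)=\phi(x-u)+\phi(x+u)$ with $u>0$, we have $m_{\rm GR}=u\phi''(u)/\phi'(u)$. The infimum of this ratio is zero when $\phi'$ is bounded. For such potentials, every convergent memoryless scheme is therefore arbitrarily slow on some problems.

### B. Quadratic Convergence of the RW Scheme

*Proposition 6:*

1. Under the conditions of Proposition 3, $c_i^{(k)}=\phi''(\delta_i^{(k)})$ for all $i$ and all large $k$. Hence $\|\boldsymbol x^{(k+1)}-\boldsymbol x^\star\|=O(\|\boldsymbol x^{(k)}-\boldsymbol x^\star\|^2)$.
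2. Under the conditions of Proposition 4, suppose that each $\delta_i^\star=[\boldsymbol V^t\boldsymbol x^\star-\boldsymbol w]_i$ has a neighborhood on which $\phi''$ is either identically zero, or positive and Lipschitz. Then $\|\boldsymbol x^{(k)}-\boldsymbol x^\star\|=O(\rho^{2^k})$ for some $\rho<1$.

*Proof:* See Appendix G. ∎

For Huber's function, the nondegeneracy condition in part 2 means that no $|\delta_i^\star|$ equals the threshold. We now bound the number of iterations that precede the quadratic phase.

*Proposition 7:* Let (H1) and (H3) hold, let $g=\infty$, and consider an admissible problem with $2\boldsymbol Q\succeq\mu\boldsymbol V\boldsymbol V^t$, $\mu>0$. Let $\bar\gamma$ bound the gains, and put $K=\max(L,\tau\bar\gamma)/\mu$. Then (12) holds for all $k\ge1$. For $0<\varepsilon\le1/2$, we have $\|\boldsymbol\delta^{(k)}-\boldsymbol\delta^\star\|\le\varepsilon/\bar\gamma$ as soon as

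$$k\ \ge\ 3+(K+2)\ln\max\Big\{1,\frac{3\bar\gamma^2E^{(1)}}{\mu}\Big\}+\log_2\log_2\frac1\varepsilon. \tag{14}$$

*Proof:* See Appendix G. ∎

*Corollary 1:* In Proposition 7, take $\tau=1$ and put $\kappa=L/\mu$.

1. For the Fair function, $G\le20$. If all $\gamma_i^{(0)}\le20$, one may take $\bar\gamma=20$ and $K=20\kappa$.
2. For $(1+u^2)^{p/2}$ with $1<p\le2$, $G$ is bounded by a constant $C_p\geq 1$. If all $\gamma_i^{(0)}\le C_p$, one may take $\bar\gamma=C_p$, and then $K\le C_p\kappa$.
3. For the hyperbolic function, one may take $\bar\gamma=\max\{\max_i\gamma_i^{(1)},\ C(1+\sqrt{E^{(1)}/\mu})\}$, where $C$ is an absolute constant.

*Proof:* See Appendix H. ∎

In the first two cases, the linear factor in (12) depends neither on the dimension nor on the initial point. For the Fair function with $\gamma_i^{(0)}=20$, the gains are constant, and the whole weight rule reduces to (6c) and

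$$c_i=\max\big\{(1+|\delta_i|)^{-2},\ 20\min(|e_i|,1)\big\}. \tag{15}$$

For comparison, consider the Fair function ($L=1$) and the scalar criterion $\mu x^2/2-2qx+\phi(x)$ with $\mu\le1$.

- As $x^\star\to\infty$, the GY factor has a limit of at least $1-\theta a\mu\ge1-2/\kappa$ throughout $\Gamma_{\rm e}$.
- At $x^\star=\sqrt\kappa$, we have $m_{\rm GR}\le4/\sqrt\kappa$. Every convergent memoryless scheme thus has $\sigma\ge1-8/\sqrt\kappa$.

Rule (15) retains the order of the worst-case GY rate from the start, and replaces $\log(1/\varepsilon)$ by $\log\log(1/\varepsilon)$ in the iteration count.

### C. Computation Burden

An RW iteration costs one linear solve, with the sparsity pattern of the GR matrix, and $O(I)$ additional scalar operations. As in the GR form, the matrix changes at each iteration. The guaranteed transient in (14) is of the GY type, so our bounds do not show an advantage over GR or momentum methods at moderate accuracy. Under the conditions of Proposition 4 alone, we prove no bound on the length of the transient.

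## V. Conclusion

For smooth convex potentials of the GR class, the results of [1] are essentially final as long as each weight is an even, continuous function of the current argument of its term. The domain $\Gamma_{\rm e}$ cannot be enlarged beyond its boundary, and the best-tuned GR algorithm is optimal up to half an iteration of relaxation time.

Linear convergence is nevertheless not a necessary cost of termwise weights and constant stepsizes. Two stored numbers per term give global and quadratic convergence under the conditions of Proposition 6.

Several questions remain open. We have not treated nonconvex potentials, or Huber's function with a singular $\boldsymbol Q$. For the hyperbolic function, our linear factor depends on the initial energy, and we do not know whether this can be avoided. Finally, the practical merit of (6) remains to be assessed numerically.

## Appendix

### A. Proof of Proposition 1

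*Necessity.* If $\theta\ge2$, take $J(x_1,x_2)=x_1^2+x_2^2+\phi(x_1)$. Each iteration multiplies $x_2$ by $1-\theta$, so the scheme does not converge.

Let now $\theta<2$, and suppose that $2c(u)\le\theta\ell(u)$ for some $u\ne0$. Put

$$\mu=\frac{\theta\ell(u)-2c(u)}{2-\theta}\ge0,\qquad J(x)=\frac\mu2x^2+\phi(x).$$

This problem is admissible, and $\theta(\mu+\ell(u))=2(\mu+c(u))$. Hence (2) maps $u$ to $-u$ and, by evenness, $-u$ to $u$. If the inequality is strict, then $\mu>0$. Together with continuity at $u=0$, this proves the last assertion.

*Sufficiency.* Concavity of $\phi(\sqrt\cdot)$ gives

$$\phi(v)\le\phi(u)+\phi'(u)(v-u)+\tfrac12\ell(u)(v-u)^2.$$

With $\boldsymbol\xi=-\boldsymbol B^{-1}\nabla J(\boldsymbol x)$, it follows that

$$J(\boldsymbol x)-J(\boldsymbol x+\theta\boldsymbol\xi)\ge\theta(2-\theta)\,\boldsymbol\xi^t\boldsymbol Q\boldsymbol\xi+\frac\theta2\sum_i\big(2c(\delta_i)-\theta\ell(\delta_i)\big)[\boldsymbol V^t\boldsymbol\xi]_i^2\ge0.$$

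The iterates are therefore bounded. Their set $\Omega$ of accumulation points is mapped into itself by the continuous iteration map, and $J$ is constant on $\Omega$.

At each point of $\Omega$, we thus have $\boldsymbol Q\boldsymbol\xi=\boldsymbol0$, and $[\boldsymbol V^t\boldsymbol\xi]_i=0$ whenever $\delta_i\ne0$. Along an orbit in $\Omega$, each $\delta_i$ changes at most once. Eventually $\boldsymbol V^t\boldsymbol\xi=\boldsymbol0$, so that $\boldsymbol\xi=\boldsymbol0$ and $\nabla J=\boldsymbol0$. Hence $J=J(\boldsymbol x^\star)$ on $\Omega$, that is, $\Omega=\{\boldsymbol x^\star\}$.

### B. Proof of Lemma 1

The function $\Psi$ is even and increasing in $|e|$. It has the HQ representation $\Psi(f)=\inf_{0<t\le\tau}\frac12(f^2/t+t)$. For $e\ne0$, the infimum defining $\Psi(e)$ is reached at $m=\min(|e|,\tau)$. We deduce, for all $f$,

$$\Psi(f)\le\Psi(e)+\frac{f^2-e^2}{2m},\qquad \frac{e^2}{2m}\le\Psi(e)\le\frac{e^2}m. \tag{16}$$

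We also have

$$\max\Big\{|f|,\frac{f^2}{2\tau}\Big\}\le\Psi(f)\le|f|+\frac{f^2}{2\tau}. \tag{17}$$

Note that $e^+=(c-\bar h)d$, $\bar h\ge0$, $c\ge h$ and $\gamma^+\ge\gamma$. There are two cases.

*Case 1: $c>h$ and $\bar h\le c$.* Then $e\ne0$, $c=\gamma m$, and $(e^+)^2\le c(c-\bar h)d^2$. By (16),

$$S^+\le\frac{\Psi(e^+)}\gamma\le S-\frac{e^2}{2c}+\frac12(c-\bar h)d^2.$$

The inequality $-e^2/(2c)\le\frac12cd^2-ed$ gives (10a). The inequality $e^2/(2c)\ge S/2$, from (16), gives (10b). Finally, $|e^+|\le\gamma m|d|$ and (17) yield

$$S^+\le m|d|+\frac{\gamma m^2d^2}{2\tau}\le|ed|+\frac12cd^2,$$

which is (10c).

*Case 2: $c=h$ or $\bar h>c$.* Then $|e^+|\le|(\bar h-h)d|$. If the update is saturated, $S^+\le\nu$. Otherwise $\gamma^+\ge G(\delta,\delta^+)$, so that $S^+\le\frac14hd^2$. In both situations,

$$S^+\le\tfrac14cd^2+\nu,$$

which implies (10b) and (10c).

For (10a), it suffices to show that $S+cd^2-ed\ge\frac12cd^2$, since $\min(h,\bar h)\le c$. This is clear if $e=0$. Otherwise $c\ge\gamma m>0$, so (16) gives $S\ge e^2/(2c)\ge ed-\frac12cd^2$.

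### C. Proof of Proposition 2

We first check (8). By (6b) and (6c),

$$\begin{aligned}\nabla J(\boldsymbol x^{(k+1)})&=\nabla J(\boldsymbol x^{(k)})+2\boldsymbol Q\boldsymbol\xi^{(k)}+\boldsymbol V\big(\phi'(\boldsymbol\delta^{(k+1)})-\phi'(\boldsymbol\delta^{(k)})\big)\\&=-\boldsymbol V\,\mathrm{diag}(c_i^{(k)})\,\boldsymbol d^{(k)}+\boldsymbol V\big(\phi'(\boldsymbol\delta^{(k+1)})-\phi'(\boldsymbol\delta^{(k)})\big)=-\boldsymbol V\boldsymbol e^{(k+1)},\end{aligned}$$

where $\phi'$ acts componentwise. For $k\ge1$, we thus have $\boldsymbol B\boldsymbol\xi=\boldsymbol V\boldsymbol e$. Multiplying by $\boldsymbol\xi^t$ gives

$$2\boldsymbol\xi^t\boldsymbol Q\boldsymbol\xi+\sum_ic_id_i^2=\sum_ie_id_i. \tag{18}$$

Summing (10a) and using (18) proves (11).

Under the additional assumptions, (11) gives $\mu\|\boldsymbol d\|^2\le E^{(k)}-E^{(k+1)}$. Summing (10b), we obtain

$$2E^{(k+1)}\le E^{(k)}+R\|\boldsymbol d\|^2\le E^{(k)}+K\big(E^{(k)}-E^{(k+1)}\big),$$

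which is the first bound in (12).

Since $c_i\ge\eta$, (18) implies both $\mu\|\boldsymbol d\|^2\le\|\boldsymbol e\|\|\boldsymbol d\|$ and $\sum_ic_id_i^2\le\|\boldsymbol e\|\|\boldsymbol d\|$. Summing (10c) then yields

$$E^{(k+1)}\le\tfrac32\|\boldsymbol e\|\|\boldsymbol d\|\le\frac{3\|\boldsymbol e\|^2}{2\mu}.$$

By (17),

$$\|\boldsymbol e\|\le\sum_i|e_i|\le\bar\gamma E^{(k)}, \tag{19}$$

and the second bound follows.

### D. Proof of Proposition 3

The weights are positive, so (6b) is well defined. No update is saturated, so $E^{(k)}\le E^{(1)}$ for $k\ge1$ by (11).

*Step 1: the steps are bounded.* We use the following theorem of Stewart [23] and Todd [24]. If $\boldsymbol W$ has full row rank, then $\|(\boldsymbol W\boldsymbol D\boldsymbol W^t)^{-1}\boldsymbol W\boldsymbol D\|$ is bounded over all positive diagonal matrices $\boldsymbol D$.

Write $2\boldsymbol Q=\boldsymbol U\boldsymbol U^t$. The matrix $\boldsymbol W=(\boldsymbol U\ \ \boldsymbol V)$ has full row rank by admissibility. With $\boldsymbol D=\mathrm{diag}(1,\dots,1,c_1,\dots,c_I)$, we have for $k\ge1$

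$$\boldsymbol\xi=(\boldsymbol W\boldsymbol D\boldsymbol W^t)^{-1}\boldsymbol W\boldsymbol D\begin{pmatrix}\boldsymbol0\\ \boldsymbol z\end{pmatrix},\qquad z_i=e_i/c_i.$$

By (17), $e_i^2\le2\tau\gamma_iE^{(1)}$. Hence (6a) gives

$$|z_i|\le\max\Big\{\frac1{\gamma_i},\frac{|e_i|}{\tau\gamma_i}\Big\}\le\max\bigg\{\frac1{\gamma_i^{(0)}},\sqrt{\frac{2E^{(1)}}{\tau\gamma_i^{(0)}}}\bigg\}.$$

There is thus a constant $\Delta$ such that $|d_i^{(k)}|\le\Delta$ for all $i$ and $k$.

*Step 2: the iterates are bounded.* If $\phi''\le b_i$ almost everywhere between $\delta_i^{(k)}$ and $\delta_i^{(k+1)}$, then

$$J(\boldsymbol x^{(k+1)})-J(\boldsymbol x^{(k)})\le-\frac12\boldsymbol\xi^t\boldsymbol B\boldsymbol\xi+\frac12\sum_ib_id_i^2, \tag{20}$$

because $\boldsymbol\xi^t\nabla J=-\boldsymbol\xi^t\boldsymbol B\boldsymbol\xi$ and $\boldsymbol\xi^t\boldsymbol Q\boldsymbol\xi\le\frac12\boldsymbol\xi^t\boldsymbol B\boldsymbol\xi$.

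Let $M$ be a Lipschitz constant of $\log\phi''$, and let $\Lambda=\exp(M\Delta)$. Along each step, $h_i/\Lambda\le\phi''\le\Lambda h_i$. Summing (11) gives $\sum_{k\ge1}\sum_ih_id_i^2\le4\Lambda E^{(1)}$. Summing (20) with $b_i=\Lambda h_i$ then gives

$$J(\boldsymbol x^{(k)})\le J(\boldsymbol x^{(1)})+2\Lambda^2E^{(1)}\qquad\forall k\geq 1.$$

The iterates therefore lie in a compact set.

*Step 3: conclusion.* All the $\delta_i^{(k)}$ belong to a compact interval, on which $\phi''$ is Lipschitz and bounded below by some $\eta>0$. By (17), for $d\ne0$,

$$G(\delta,\delta^+)\le\frac{4|\bar h-h|}{h|d|}+\frac{2(\bar h-h)^2}{\tau h}. \tag{21}$$

Thus $G$ is bounded along the iterations, and so are the gains and the weights. Inequality (12) applies with $\mu=\eta/4$, whence $E^{(k)}\to0$. By (8) and (19), $\nabla J(\boldsymbol x^{(k)})\to\boldsymbol0$. The only accumulation point is therefore $\boldsymbol x^\star$.

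### E. Proof of Proposition 4

Since $\boldsymbol Q\succ0$, the scheme is well defined, $J$ is strongly convex, and $2\boldsymbol Q\succeq\mu\boldsymbol V\boldsymbol V^t$ for some $\mu>0$.

At the $j$th saturated update of a given term, $\gamma^+\ge jg$. Since $|\bar h-h|\le L$, (17) gives

$$\nu\le\frac{L|d|}{jg}+\frac{L^2d^2}{2\tau jg}\le\frac{L^2}{\mu j^2g^2}+\Big(\frac\mu4+\frac{L^2}{2\tau jg}\Big)d^2.$$

The last coefficient is at most $\mu/2$, except for finitely many values of $j$. For all large $k$, (11) therefore implies

$$E^{(k+1)}\le E^{(k)}-\frac\mu2\|\boldsymbol d^{(k)}\|^2+r_k,\qquad \sum_kr_k\le\frac{IL^2}{\mu g^2}\sum_{j\ge1}\frac1{j^2}<\infty,$$

with $r_k\geq 0$. Consequently, $\sum_k\|\boldsymbol d^{(k)}\|^2<\infty$.

We now apply (20) with $b_i=L$. As $J$ is bounded below, the sequence $J(\boldsymbol x^{(k)})$ converges, and

$$\sum_k\frac{\|\nabla J(\boldsymbol x^{(k)})\|^2}{\|\boldsymbol B^{(k)}\|}\le\sum_k(\boldsymbol\xi^{(k)})^t\boldsymbol B^{(k)}\boldsymbol\xi^{(k)}<\infty.$$

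Since $\gamma_i^{(k)}\le\gamma_i^{(0)}+kg$, we have $\|\boldsymbol B^{(k)}\|=O(k)$. Divergence of the harmonic series forces $\liminf\|\nabla J(\boldsymbol x^{(k)})\|=0$. By strong convexity, the limit of $J(\boldsymbol x^{(k)})$ is $J(\boldsymbol x^\star)$, and $\boldsymbol x^{(k)}\to\boldsymbol x^\star$.

### F. Proof of Proposition 5

By Proposition 1, $\theta<2$ and $2c\ge\theta\ell$, so that $2\boldsymbol B\succeq\theta\boldsymbol B_{\rm GR}$. Hence

$$\lambda_{\min}(\theta\boldsymbol B^{-1}\boldsymbol H)=\min_{\boldsymbol z\ne\boldsymbol0}\frac{\theta\,\boldsymbol z^t\boldsymbol H\boldsymbol z}{\boldsymbol z^t\boldsymbol B\boldsymbol z}\le2m_{\rm GR},$$

which gives $\sigma\ge1-2m_{\rm GR}$.

Since $\phi''\le\ell$, the largest eigenvalue $M_{\rm GR}$ of $\boldsymbol B_{\rm GR}^{-1}\boldsymbol H$ is at most one. The optimal GR factor is $(M_{\rm GR}-m_{\rm GR})/(M_{\rm GR}+m_{\rm GR})$. Therefore, if $\sigma<1$,

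$$\frac1{1-\sigma_{\rm GR}^\star}=\frac{M_{\rm GR}}{2m_{\rm GR}}+\frac12\le\frac1{1-\sigma}+\frac12.$$

### G. Proof of Propositions 6 and 7

*Proposition 6, part 1.* By Appendix D, $\gamma_i^{(k)}|e_i^{(k)}|\to0$, whereas $\phi''(\delta_i^{(k)})\ge\eta$. Thus (6a) eventually selects the Newton weights. The Hessian is positive definite and Lipschitz near $\boldsymbol x^\star$, so the classical quadratic estimate applies [22, Th. 10.2.2].

*Proposition 6, part 2.* For large $k$, both $\delta_i^{(k)}$ and $\delta_i^{(k+1)}$ lie in a compact interval inside the given neighborhood of $\delta_i^\star$. There, $G$ either vanishes or is bounded by (21). The gains are thus bounded. Each saturated update adds $g$ to a gain, so there are finitely many such updates.

Inequality (12) therefore holds for large $k$, with $\eta=0$. Its first bound gives $E^{(k)}\to0$, and its second then gives $E^{(k)}=O(\rho^{2^k})$ for some $\rho<1$. Strong convexity, (8) and (19) transfer this estimate to $\|\boldsymbol x^{(k)}-\boldsymbol x^\star\|$.

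*Proposition 7.* Proposition 2 applies with $\eta=0$ and $R=\max(L,\tau\bar\gamma)$. Put $\omega_k=3\bar\gamma^2E^{(k)}/(2\mu)$, so that

$$\omega_{k+1}\le\min\Big\{\Big(1-\frac1{K+2}\Big)\omega_k,\ \omega_k^2\Big\}.$$

Starting at $k=1$, at most $\lceil(K+2)\ln\max\{1,2\omega_1\}\rceil$ iterations bring $\omega_k$ to at most $1/2$. At most $\lceil\log_2\log_2(1/\varepsilon)\rceil$ further iterations bring it to at most $\varepsilon$. Finally, monotonicity of $\phi'$ and (8) give

$$\mu\|\boldsymbol\delta^{(k)}-\boldsymbol\delta^\star\|^2\le(\boldsymbol x^{(k)}-\boldsymbol x^\star)^t\nabla J(\boldsymbol x^{(k)})\le\|\boldsymbol\delta^{(k)}-\boldsymbol\delta^\star\|\,\|\boldsymbol e^{(k)}\|.$$

By (19), $\|\boldsymbol\delta^{(k)}-\boldsymbol\delta^\star\|\le\bar\gamma E^{(k)}/\mu\le\omega_k/\bar\gamma$.

### H. Proof of Corollary 1

Let $d=v-u\ne0$ and $h=\phi''(u)$, and let $\bar h$ be the secant slope of $\phi'$ between $u$ and $v$. We first show that (H2) implies

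$$\bar h\le2\ell(u),\qquad\text{and hence}\qquad|\bar h-h|\le2\ell(u). \tag{22}$$

By evenness, assume $u\ge0$. We have $\bar h=\ell(u)+v(\ell(v)-\ell(u))/(v-u)$. The last term is nonpositive if $v\ge0$ or $v\le-u$. If $-u<v<0$, then $\bar h\le2\phi'(u)/u$. This proves (22).

*Fair function.* Put $\alpha=1+|u|$ and $\beta=1+|v|$, so that $\ell(u)=1/\alpha$ and $h=1/\alpha^2$. Direct computation gives $\bar h\ge1/(\alpha\beta)$, with equality if $uv\ge0$. Hence $h-\bar h\le h|d|$ in all cases, and $\bar h-h\le h|d|$ if $uv\ge0$.

If $uv<0$, then $|d|\ge|u|$ and $\bar h\le\min(1,2/\alpha)$, so that

$$\bar h/h-1\le\min\{|u|(2+|u|),\ 1+2|u|\}\le3|d|.$$

Thus $|\bar h-h|\le3h|d|$. By (22), $(\bar h-h)^2\le4h$. Inequality (21) gives $G\le12+8=20$.

*Other potentials.* If $|d|\le1$, (H1) gives $|\bar h-h|\le M\exp(M)h|d|$. Since $h\le L$, (21) bounds $G$ by a constant. Assume now that $|d|\ge1$.

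For $(1+u^2)^{p/2}$, we have $h\ge(p-1)\ell(u)$ and $\ell(u)\le p=L$. By (21) and (22), $G\le8(1+p)/(p-1)$. This proves part 2.

For the hyperbolic function, $h=(1+u^2)^{-3/2}$ and $\ell(u)=(1+u^2)^{-1/2}$. If $|d|\le|u|/2$, then $\bar h\le8h$, and (21) is bounded by a constant. Otherwise $1+u^2\le5d^2$, and (21) and (22) give $G\le(40+8\sqrt5)|d|$. Hence $G\le C(1+|d|)$ in all cases. By (11), $\mu\|\boldsymbol d^{(k)}\|^2\le E^{(1)}$ for $k\ge1$, which proves part 3.

## References

[1] M. Allain, J. Idier, and Y. Goussard, "On global and local convergence of half-quadratic algorithms," *IEEE Trans. Image Process.*, vol. 15, no. 5, pp. 1130–1142, 2006.

[2] D. Geman and G. Reynolds, "Constrained restoration and the recovery of discontinuities," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 14, no. 3, pp. 367–383, 1992.

[3] D. Geman and C. Yang, "Nonlinear image recovery with half-quadratic regularization," *IEEE Trans. Image Process.*, vol. 4, no. 7, pp. 932–946, 1995.

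[4] P. Charbonnier, L. Blanc-Féraud, G. Aubert, and M. Barlaud, "Deterministic edge-preserving regularization in computed imaging," *IEEE Trans. Image Process.*, vol. 6, no. 2, pp. 298–311, 1997.

[5] T. F. Chan and P. Mulet, "On the convergence of the lagged diffusivity fixed point method in total variation image restoration," *SIAM J. Numer. Anal.*, vol. 36, no. 2, pp. 354–367, 1999.

[6] M. Nikolova and M. Ng, "Analysis of half-quadratic minimization methods for signal and image recovery," *SIAM J. Sci. Comput.*, vol. 27, no. 3, pp. 937–966, 2005.

[7] A. B. Owen, "A robust hybrid of lasso and ridge regression," *Contemp. Math.*, vol. 443, 2007.

[8] T. F. Chan, G. H. Golub, and P. Mulet, "A nonlinear primal-dual method for total variation-based image restoration," *SIAM J. Sci. Comput.*, vol. 20, no. 6, pp. 1964–1977, 1999.

[9] M. Hintermüller and G. Stadler, "An infeasible primal-dual algorithm for total bounded variation-based inf-convolution-type image restoration," *SIAM J. Sci. Comput.*, vol. 28, no. 1, pp. 1–23, 2006.

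[10] L. W. Nagel, "SPICE2: A computer program to simulate semiconductor circuits," Memo. ERL-M520, Univ. California, Berkeley, 1975.

[11] R. A. Polyak, "Regularized Newton method for unconstrained convex optimization," *Math. Program.*, vol. 120, pp. 125–145, 2009.

[12] K. Mishchenko, "Regularized Newton method with global $O(1/k^2)$ convergence," *SIAM J. Optim.*, vol. 33, no. 3, 2023.

[13] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," arXiv:2308.14742, 2023.

[14] T. Sun and Q. Tran-Dinh, "Generalized self-concordant functions: A recipe for Newton-type methods," *Math. Program.*, vol. 178, pp. 145–213, 2019.

[15] S. Gratton, S. Jerad, and Ph. L. Toint, "Convergence properties of an objective-function-free optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound," *SIAM J. Optim.*, vol. 33, no. 3, 2023.

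[16] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, no. 1, pp. 1–38, 2010.

[17] L. Peng, C. Kümmerle, and R. Vidal, "Global linear and local superlinear convergence of IRLS for non-smooth robust regression," arXiv:2208.11846, 2022.

[18] J. Wei and L. Chen, "Accelerated over-relaxation heavy-ball method: Achieving global accelerated convergence with broad generalization," in *Proc. ICLR*, 2025.

[19] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[20] B. Hannaford and J.-H. Ryu, "Time-domain passivity control of haptic interfaces," *IEEE Trans. Robot. Autom.*, vol. 18, no. 1, pp. 1–10, 2002.

[21] J. de Leeuw and K. Lange, "Sharp quadratic majorization in one dimension," *Comput. Statist. Data Anal.*, vol. 53, no. 7, pp. 2471–2484, 2009.

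[22] J. Ortega and W. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. New York: Academic, 1970.

[23] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, pp. 189–193, 1989.

[24] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, vol. 38, no. 6, pp. 1006–1018, 1990.
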